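\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cl}{\boldsymbol{c}}
\newcommand{\lo}{\boldsymbol{f}}
\newcommand{\up}{\boldsymbol{g}}
\newcommand{\id}{\boldsymbol{1}}
\newcommand{\SD}{\mathrm{S}}
\newcommand{\LL}{\mathbf{L}}

\begin{document}

\title{A short proof of the characterization of fuzzy closure operators
  with idempotent hedges by shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Vychodil's theorem that, over a complete
  residuated lattice with an idempotent truth-stressing hedge ${}^*$, the
  $\LL^*$-closure operators are the ordinary closure operators whose closed
  sets are stable under $a^*$-shifts. Both directions come from one chain of
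  three equivalences, and the version for order filters is a special case.
  We also show that for every non-idempotent hedge the characterization
  fails in some universe. Similar arguments give short proofs of Vychodil's
  results on closure operators induced by data and, for compact
  parameterizations of algebraic lattices, by inference systems.
\end{abstract}

\section{Introduction}
This paper concerns closure operators on fuzzy sets, as used in concept
analysis of graded data and in reasoning with if-then rules. Such operators
are usually asked to preserve some degrees of inclusion besides full
inclusion. The requirement has been formulated in two ways:
\begin{enumerate}
\item By an inequality between inclusion degrees, controlled by an order
  filter~\cite{Be} or by a hedge~\cite{BFV}. For a hedge ${}^*$, the
  inequality is $\SD(A,B)^* \leq \SD(\cl(A),\cl(B))$.
\item By asking that the upper adjoints of given isotone Galois connections
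  send closed sets to closed sets~\cite{Vy14,Vy17}. This makes sense in any
  complete lattice and defines the $S$-closure operators.
\end{enumerate}
Vychodil~\cite[Theorems 1 and 3]{Vy17} proved that, for idempotent hedges and
for filters, the first formulation is an instance of the second, with shifts
as the upper adjoints. No result of~\cite{Vy17} is labeled as the main one.
We regard this one as such, because it is what makes $S$-closure operators a
generalization of the earlier notions.

There are two closely related lines of earlier work. Belohlavek, Funiokov\'a,
and Vychodil~\cite{BFV} put the operators with hedges in correspondence with
suitable closure systems. For idempotent hedges these are the systems closed
under intersections and $a^*$-shifts, see~\cite[Section 2.3]{Vy14}, so the
correspondence already contains the theorem. Separately, stability of closed
elements under residuals is a known characterization of nuclei on
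quantales~\cite{Ro} and of structural closure operators on modules, see
Galatos and Tsinakis~\cite{GT} and Russo~\cite{Ru}.

Our proof looks at one closed set $B$ at a time. A set is closed iff it
contains the closure of each of its subsets. When this test is written down
for all the shifts $a^* \rightarrow B$ at once, it \emph{is} the required
inequality between inclusion degrees. The ingredients are elementary and
known, and we prove them where they are used. The simplification lies in
combining them so that no computation and no intermediate characterization
remains. Remark~\ref{rem:compare} gives their sources and compares the
argument with the earlier ones.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains
the proof and shows that idempotency is necessary for each individual hedge.
Sections~\ref{sec:ex} and~\ref{sec:props}, on which the main proof does not
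depend, give short proofs of the other principal results of~\cite{Vy17}.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\LL = \langle L,\leq\rangle$ is a complete lattice with bounds
$0$ and $1$. An \emph{$\leq$-filter} is a non-empty upward closed subset
of~$L$. For other notions of lattice theory, see~\cite{DP}.

\subsection{Galois connections}
Maps $\lo,\up\colon L \to L$ form an \emph{isotone Galois connection}
$\langle\lo,\up\rangle$ if $\lo(a) \leq b$ is equivalent to $a \leq \up(b)$
for all $a,b \in L$. Then both maps are isotone, each determines the other,
and $\up$ preserves infima. The connections form a monoid under
$\langle\lo_1,\up_1\rangle \circ \langle\lo_2,\up_2\rangle =
\langle\lo_1\lo_2,\up_2\up_1\rangle$, whose unit is the pair
$\langle\id,\id\rangle$ of identity maps.

\subsection{Residuated lattices and hedges}
A \emph{complete residuated lattice} is a complete lattice with a commutative
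monoid operation $\otimes$, whose unit is $1$, and an operation $\rightarrow$
such that $a \otimes b \leq d$ iff $b \leq a \rightarrow d$. For a set
$Y \neq \emptyset$, we write $\subseteq$ for the pointwise order on $L^Y$ and
$1_Y$ for its greatest element. The \emph{multiple} $a \otimes B$ and the
\emph{shift} $a \rightarrow B$ of $B \in L^Y$ by $a \in L$ are defined
pointwise. The \emph{subsethood degree} is
$\SD(A,B) = \bigwedge_{y \in Y}(A(y) \rightarrow B(y))$. We have
\begin{align}
  A \subseteq a \rightarrow B \quad\text{iff}\quad a \leq \SD(A,B),
  \label{adj}
\end{align}
since both sides say that $a \otimes A(y) \leq B(y)$ for all $y$. In
particular, $\SD(A,B)$ is isotone in $B$, and it equals $1$ iff
$A \subseteq B$.

A (truth-stressing) \emph{hedge}, cf.~\cite{Ha}, is a map
${}^*\colon L \to L$ with
\[
  1^* = 1, \qquad a^* \leq a, \qquad
  (a \rightarrow b)^* \leq a^* \rightarrow b^*
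\]
for all $a,b \in L$. The first and third conditions imply that ${}^*$ is
isotone. If the third condition is weakened to isotony, we speak of a
\emph{weak hedge}. A (weak) hedge is \emph{idempotent} if $a^{**} = a^*$ for
all $a$.

\subsection{Closure operators}
A \emph{closure operator} on a complete lattice is an isotone map $\cl$ with
$a \leq \cl(a) = \cl(\cl(a))$ for all $a$. Its fixed points, which are exactly
its values, are called \emph{closed}. We use the following test:
\begin{align}
  m \text{ is closed} \quad\text{iff}\quad
  a \leq m \text{ implies } \cl(a) \leq m \text{ for every } a.
  \label{test}
\end{align}
From left to right this is isotony; from right to left, take $a = m$.

\begin{definition}[\cite{Be,BFV}]
  Let $\LL$ be a complete residuated lattice, and let
  $\cl\colon L^Y \to L^Y$ satisfy $A \subseteq \cl(A) = \cl(\cl(A))$ for all
  $A$. Given a weak hedge ${}^*$, we call $\cl$ an
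  \emph{$\LL^*$-closure operator} if
  \begin{align}
    \SD(A,B)^* \leq \SD(\cl(A),\cl(B)) \label{mon}
  \end{align}
  for all $A,B \in L^Y$. Given an $\leq$-filter $F$, we call $\cl$ an
  \emph{$\LL_F$-closure operator} if $\SD(A,B) \leq \SD(\cl(A),\cl(B))$
  whenever $\SD(A,B) \in F$.
\end{definition}

The $\LL_{\{1\}}$-closure operators are thus the ordinary closure operators
on $L^Y$.

\section{$S$-closure operators and shifts}\label{sec:main}
We first recall the general notion and then show that it covers the two
notions above.

\begin{definition}[\cite{Vy17}]
  A \emph{parameterization} of a complete lattice is a set $S$ of isotone
  Galois connections on it with $\langle\id,\id\rangle \in S$. An
  \emph{$S$-closure operator} is a closure operator $\cl$ such that
  $\cl(\up(\cl(a))) \leq \up(\cl(a))$ for all $a$ and all
  $\langle\lo,\up\rangle \in S$.
\end{definition}

The inequality says that $\up$ sends closed elements to closed elements. This
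property passes to composite maps. Hence $S$ and the monoid $S'$ generated by
$S$ define the same class of operators.

The following is~\cite[Theorem 1]{Vy17}, with the weaker assumption on ${}^*$
mentioned in~\cite[Remark 1]{Vy17}.

\begin{theorem}\label{th:main}
  Let ${}^*$ be an idempotent weak hedge on a complete residuated lattice
  $\LL$, and let $Y \neq \emptyset$. A map $\cl\colon L^Y \to L^Y$ is an
  $\LL^*$-closure operator iff it is a closure operator and
  \begin{align}
    \cl(a^* \rightarrow \cl(A)) \subseteq a^* \rightarrow \cl(A)
    \quad\text{for all } a \in L,\ A \in L^Y. \label{shift}
  \end{align}
\end{theorem}
\begin{proof}
  Since $1^* = 1$, condition~\eqref{mon} implies isotony, so we may assume
  that $\cl$ is a closure operator. It suffices to require~\eqref{mon} for
  closed $B$, because replacing $B$ by $\cl(B)$ keeps the right-hand side and
  can only increase the left-hand side. For a closed $B$, we have:
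  \begin{align*}
    &a^* \rightarrow B \text{ is closed}
      &&\text{for all } a \\
    \text{iff}\quad
    &A \subseteq a^* \rightarrow B \text{ implies }
      \cl(A) \subseteq a^* \rightarrow B
      &&\text{for all } a, A \\
    \text{iff}\quad
    &a^* \leq \SD(A,B) \text{ implies } a^* \leq \SD(\cl(A),B)
      &&\text{for all } a, A \\
    \text{iff}\quad
    &\SD(A,B)^* \leq \SD(\cl(A),B)
      &&\text{for all } A.
  \end{align*}
  The first step is~\eqref{test} and the second is~\eqref{adj}. The third
  holds because $s^*$ is the greatest value of ${}^*$ below $s$: we have
  $s^* \leq s$, and $a^* \leq s$ gives $a^* = a^{**} \leq s^*$. As $B$ ranges
  over the closed sets, the first line is~\eqref{shift} and the last line
  is~\eqref{mon}.
\end{proof}

For $a \in L$, let $\sigma_a$ be the isotone Galois connection on $L^Y$ formed
by $B \mapsto a \otimes B$ and $B \mapsto a \rightarrow B$. We
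obtain~\cite[Corollary 2, Theorem 3, Corollary 4]{Vy17}.

\begin{corollary}\label{cor:main}
  Let $\LL$ be a complete residuated lattice and $Y \neq \emptyset$.
  \begin{enumerate}
  \item[(i)] For an idempotent weak hedge ${}^*$, the $\LL^*$-closure
    operators on $L^Y$ are the $S$-closure operators for
    $S = \{\sigma_{a^*};\, a \in L\}$.
  \item[(ii)] For an $\leq$-filter $F$, the $\LL_F$-closure operators on
    $L^Y$ are the $S$-closure operators for $S = \{\sigma_a;\, a \in F\}$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Part (i) restates Theorem~\ref{th:main}. For (ii), put $a^* = a$ if
  $a \in F$ and $a^* = 0$ otherwise. As $F$ is upward closed and contains $1$,
  this is an idempotent weak hedge, and~\eqref{mon} becomes the condition
  defining $\LL_F$-closure operators. The values of ${}^*$ form the set
  $F \cup \{0\}$. The value $0$ imposes no condition in (i), since
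  $0 \rightarrow B = 1_Y$ is always closed.
\end{proof}

\begin{remark}\label{rem:compare}
  (a) The test~\eqref{test} is classical. It also
  underlies~\cite[Theorem 15]{Vy17}, which is not applied to hedges there.
  The last two steps of the chain are known from the semantics of fuzzy
  attribute implications, see~\cite{BV} and~\cite[Example 1(b)]{Vy14}; we apply
  them to the implications $A \Rightarrow \cl(A)$. To our recollection, the
  encoding of a filter by a hedge goes back to~\cite{BFV}.

  (b) The proof in~\cite{Vy17} consists of two separate computations with
  eleven displays in total. It estimates subsethood degrees of nested terms
  such as $\cl(\SD(A,B)^* \rightarrow \cl(B))$, and it is carried out again
  for filters. The proof above is reversible, has no nested terms, and is
  needed only once.

  (c) A derivation through structural closure operators~\cite{GT,Ru} passes
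  through the third condition
  $a^* \otimes \cl(A) \subseteq \cl(a^* \otimes A)$, which must be shown
  equivalent both to~\eqref{mon} and to~\eqref{shift}. A derivation
  from~\cite{BFV} passes through $\LL^*$-closure systems and their
  correspondence with operators. (For that result we rely on the account
  in~\cite{Vy14}; we have not inspected the original proof.) The proof above
  needs neither intermediate notion, and it uses the residuated structure
  only through~\eqref{adj}.
\end{remark}

In~\cite[Remark 3(b)]{Vy17}, one hedge on a four-element chain shows that
idempotency cannot be omitted. In fact, every non-idempotent hedge gives a
counterexample. We are not aware of an earlier statement of this.

\begin{theorem}\label{th:sharp}
  Let ${}^*$ be a hedge on a complete residuated lattice $\LL$, and let
  $Y = L \times \{1,2\}$. If every $\LL^*$-closure operator on $L^Y$
  satisfies~\eqref{shift}, then ${}^*$ is idempotent.
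\end{theorem}
\begin{proof}
  From $b \leq a \rightarrow (a \otimes b)$ we get
  $b^* \leq a^* \rightarrow (a \otimes b)^*$, that is,
  \begin{align}
    a^* \otimes b^* \leq (a \otimes b)^*. \label{mult}
  \end{align}
  For $u,v \in L$, define $D_{u,v} \in L^Y$ by
  $D_{u,v}(x,1) = u \rightarrow x$ and $D_{u,v}(x,2) = v \rightarrow x$. This
  set is antitone in $u$ and $v$. It determines $u$ as the least $x$ with
  $D_{u,v}(x,1) = 1$, and it determines $v$ likewise. By adjointness,
  \[
    \textstyle\bigcap_i D_{u_i,v_i} = D_{\bigvee_i u_i,\,\bigvee_i v_i},
    \qquad
    a \rightarrow D_{u,v} = D_{a \otimes u,\,a \otimes v}.
  \]
  Since ${}^*$ is isotone, the family $\{D_{u,v};\, v \leq u^*\}$ is closed
  under all intersections. Let $\cl$ be the closure operator with these
  closed sets.

  Take $A,B \in L^Y$, put $s = \SD(A,B)$, and write $\cl(B) = D_{u,v}$ with
  $v \leq u^*$. Then
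  \[
    A \subseteq s \rightarrow \cl(B)
    = D_{s \otimes u,\,s \otimes v}
    \subseteq D_{s \otimes u,\,s^* \otimes v}
    \subseteq D_{s^* \otimes u,\,s^* \otimes v}
    = s^* \rightarrow \cl(B).
  \]
  The set $D_{s \otimes u,\,s^* \otimes v}$ is closed, because
  $s^* \otimes v \leq s^* \otimes u^* \leq (s \otimes u)^*$. Hence
  $\cl(A) \subseteq s^* \rightarrow \cl(B)$, which is~\eqref{mon}. So $\cl$
  satisfies~\eqref{shift} by assumption. As $D_{1,1}$ is closed, so is
  $a^* \rightarrow D_{1,1} = D_{a^*,a^*}$ for each $a$. This means that
  $a^* \leq a^{**}$, and therefore $a^* = a^{**}$.
\end{proof}

\section{Examples}\label{sec:ex}
The two families of $S$-closure operators constructed
in~\cite[Section 4]{Vy17} can also be handled through their closed elements.
For $a,b,m \in L$, say that $m$ \emph{respects} $a \Rightarrow b$ if
$a \leq m$ implies $b \leq m$. For a closure operator $\cl$ and an isotone
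Galois connection $\langle\lo,\up\rangle$, we have
\begin{align}
  b \leq \cl(a) \quad&\text{iff}\quad
  \text{every closed element respects } a \Rightarrow b, \label{least} \\
  \up(m) \text{ respects } a \Rightarrow b \quad&\text{iff}\quad
  m \text{ respects } \lo(a) \Rightarrow \lo(b). \label{move}
\end{align}
Here~\eqref{least} holds because $\cl(a)$ is the least closed element above
$a$, and~\eqref{move} is adjointness, as noted in~\cite[Remark 3(a)]{Vy14}.
We also use the immediate fact that if each $a \in L$ has a least element of
$N \subseteq L$ above it, then assigning this element to $a$ is a closure
operator whose set of closed elements is $N$.

\subsection{Operators induced by inference systems}
In this subsection, $\LL$ is algebraic and $K$ is its set of compact elements.
Thus $K$ contains $0$ and is closed under $\vee$, and each element of $L$ is a
supremum of elements of $K$. The parameterization $S$ is assumed to be
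\emph{compact}, meaning that $\lo(K) \subseteq K$ for all
$\langle\lo,\up\rangle \in S$. A closure operator is \emph{algebraic} if
$\cl(a) = \bigvee\{\cl(k);\, k \in K,\ k \leq a\}$ for all $a$.

\begin{definition}[\cite{Vy17}, extending~\cite{Ar}]
  A \emph{formula} is an expression $a \Rightarrow b$ with $a,b \in K$. For a
  set $\Sigma$ of formulas, $\Sigma \vdash a \Rightarrow b$ means that
  $a \Rightarrow b$ is obtained from $\Sigma$ in finitely many steps by the
  following rules, where $a,b,d,e \in K$ and $\langle\lo,\up\rangle \in S$:
  \[
    \text{(R1)}\ \frac{}{a \vee b \Rightarrow b}
    \qquad
    \text{(R2)}\ \frac{a \Rightarrow b \quad b \vee d \Rightarrow e}
    {a \vee d \Rightarrow e}
    \qquad
    \text{(R3)}\ \frac{a \Rightarrow b}{\lo(a) \Rightarrow \lo(b)}.
  \]
  For $a \in L$, put $\cl_\Sigma(a) = \bigvee \mathcal{C}_\Sigma(a)$, where
  \[
    \mathcal{C}_\Sigma(a) = \{b \in K;\, \Sigma \vdash k \Rightarrow b
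    \text{ for some } k \in K \text{ with } k \leq a\}.
  \]
\end{definition}

The next assertion comprises~\cite[Theorems 6, 7, and 9]{Vy17}. Its proof is
the usual least-model argument, cf.~\cite{Vy14}, in which the
parameterization enters only through~\eqref{move}.

\begin{theorem}\label{th:syn}
  Let $S$ be a compact parameterization of an algebraic lattice $\LL$.
  \begin{enumerate}
  \item[(i)] For each set $\Sigma$ of formulas, $\cl_\Sigma$ is an algebraic
    $S'$-closure operator. For $a,b \in K$, we have
    $\Sigma \vdash a \Rightarrow b$ iff $b \leq \cl_\Sigma(a)$.
  \item[(ii)] Each algebraic $S$-closure operator $\cl$ equals $\cl_\Sigma$
    for $\Sigma = \{a \Rightarrow b;\, a,b \in K,\ b \leq \cl(a)\}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) By (R1), a formula $a \Rightarrow b$ is provable when $b \leq a$. By
  (R2) with $d = 0$, provability is transitive. From $a \Rightarrow b$ and
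  $a' \Rightarrow b'$ we derive $a \vee a' \Rightarrow b \vee b'$ by applying
  (R2) twice, starting with $b \vee b' \Rightarrow b \vee b'$. Hence, for each
  $a \in L$, the set $\mathcal{C}_\Sigma(a)$ is an ideal of $K$ which contains
  the compact elements below $a$ and is closed under provable consequences.
  By compactness, it is exactly the set of compact elements below its
  supremum $\cl_\Sigma(a)$. For $a \in K$, this gives the criterion for
  provability.

  Let $N$ be the set of elements that respect all provable formulas. The
  description of $\mathcal{C}_\Sigma(a)$ shows that
  $a \leq \cl_\Sigma(a) \in N$. Any $m \in N$ above $a$ is an upper bound of
  $\mathcal{C}_\Sigma(a)$ by definition. So $\cl_\Sigma$ is the closure
  operator with set of closed elements $N$. By~\eqref{move} and (R3),
  $\up(N) \subseteq N$ for every $\langle\lo,\up\rangle$ in $S$, and hence in
  $S'$. Finally, $\cl_\Sigma$ is algebraic because $\mathcal{C}_\Sigma(a)$ is
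  the union of the sets $\mathcal{C}_\Sigma(k)$ over compact $k \leq a$.

  (ii) By~\eqref{least}, $\Sigma$ consists of the formulas respected by all
  closed elements. The formulas respected by any one element are closed under
  (R1) and (R2), hence so is $\Sigma$. Since each $\up$ preserves closed
  elements, \eqref{move} shows that $\Sigma$ is closed under (R3). Thus the
  provable formulas are exactly the members of $\Sigma$, and
  \[
    \cl_\Sigma(a)
    = \bigvee_{k \in K,\, k \leq a}\ \bigvee\{b \in K;\, b \leq \cl(k)\}
    = \bigvee_{k \in K,\, k \leq a} \cl(k) = \cl(a). \qedhere
  \]
\end{proof}

\subsection{Operators induced by data}
Now let $S$ be any parameterization of a complete lattice $\LL$, and let
$M \subseteq L$. Following~\cite{Vy17}, for $a,b \in L$ we write
$M \models a \Rightarrow b$ if each $m \in M$ respects
$\lo(a) \Rightarrow \lo(b)$ for all $\langle\lo,\up\rangle \in S'$. We put
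$\cl_M(a) = \bigvee\{b \in L;\, M \models a \Rightarrow b\}$. The following
comprises~\cite[Corollary 11, Theorems 13 and 14]{Vy17}.

\begin{theorem}
  Let $N = \{\up(m);\, m \in M,\ \langle\lo,\up\rangle \in S'\}$. Then $\cl_M$
  is an $S'$-closure operator, $\cl_M(a) = \bigwedge\{n \in N;\, a \leq n\}$,
  and $M \models a \Rightarrow b$ iff $b \leq \cl_M(a)$.
\end{theorem}
\begin{proof}
  By~\eqref{move}, $M \models a \Rightarrow b$ iff all elements of $N$ respect
  $a \Rightarrow b$, that is, iff $b \leq \bigwedge\{n \in N;\, a \leq n\}$.
  This is the computation of~\cite[Theorem 14]{Vy17}, and it gives the last
  two claims. It also shows that $\cl_M$ is the closure operator whose closed
  elements are the infima of subsets of $N$. Each upper adjoint from $S'$
  preserves infima and maps $N$ into $N$, so it preserves closed elements.
\end{proof}

\section{Properties of operators and parameterizations}\label{sec:props}
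The alternative descriptions of $S$-closure operators follow from the same
observations, one connection at a time.

\begin{theorem}\label{th:alt}
  Let $\cl$ be a closure operator and $\langle\lo,\up\rangle$ an isotone
  Galois connection on a complete lattice. The following conditions, each
  taken for all $a$ and $b$, are equivalent:
  \begin{enumerate}
  \item[(i)] $\up(\cl(b))$ is closed;
  \item[(ii)] $a \leq \up(\cl(b))$ implies $\cl(a) \leq \up(\cl(b))$;
  \item[(iii)] $a \leq \up(b)$ implies $\cl(a) \leq \up(\cl(b))$;
  \item[(iv)] $\cl(\up(b)) \leq \up(\cl(b))$;
  \item[(v)] $\lo(\cl(a)) \leq \cl(\lo(a))$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By~\eqref{test}, (i) implies (ii), which implies (iii) because
  $\up(b) \leq \up(\cl(b))$. Putting $a = \up(b)$ in (iii) gives (iv), and
  taking $b$ closed in (iv) gives (i). By~\eqref{move}, condition (ii) says
  that all closed elements respect $\lo(a) \Rightarrow \lo(\cl(a))$.
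  By~\eqref{least}, this is (v).
\end{proof}

Letting $\langle\lo,\up\rangle$ range over $S$
gives~\cite[Theorems 15, 16, and 19]{Vy17}; compare the characterizations of
structurality in~\cite{GT,Ru}. The closure axioms omitted from the first two
of these theorems are recovered from $\up = \id$. In that case (iii) is
isotony, while (ii) together with $a \leq \cl(a)$ yields both isotony and
idempotency.

The last assertion is~\cite[Theorem 25]{Vy17}. It reduces to the standard
description of the fixed points of a conucleus~\cite{Ro}, whose proof we
include.

\begin{theorem}
  Let ${}^*$ be an idempotent hedge on a complete residuated lattice $\LL$,
  and let $P = \{a^*;\, a \in L\}$. Order $\{\sigma_p;\, p \in P\}$ by
  comparing lower adjoints pointwise. With $\circ$ as multiplication, this set
  is a complete residuated lattice with bounds $\sigma_0$ and $\sigma_1$. The
  residuum of $\sigma_p$ and $\sigma_q$ is
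  \[
    \sigma_{(p \rightarrow q)^*} =
    \textstyle\bigvee\{\sigma_r;\, r \in P,\ p \otimes r \leq q\}.
  \]
\end{theorem}
\begin{proof}
  We have $P = \{p \in L;\, p \leq p^*\}$. This set contains $0$ and $1$, is
  closed under suprema by isotony of ${}^*$, and is closed under $\otimes$
  by~\eqref{mult}. For $p,q,r \in P$, we have $p \otimes r \leq q$ iff
  $r \leq p \rightarrow q$ iff $r \leq (p \rightarrow q)^*$. So $P$ is a
  complete residuated lattice with residuum $(p \rightarrow q)^*$. The map
  $p \mapsto \sigma_p$ transports this structure, because
  $\sigma_p \circ \sigma_q = \sigma_{p \otimes q}$, and $\sigma_p$ is below
  $\sigma_q$ iff $p \leq q$ (for the only-if part, evaluate at $1_Y$).
\end{proof}

\section{Conclusion}\label{sec:concl}
For idempotent hedges and for order filters, graded isotony of a closure
operator is the ordinary test for closedness applied to shifts of closed sets.
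This proves the characterization in~\cite{Vy17} by one chain of equivalences,
and Theorem~\ref{th:sharp} shows that the idempotent hedges are the only hedges
for which it holds in all universes. The universe used in that theorem grows
with $\LL$. We have not determined how small it can be chosen.

\end{document}
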